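# Fermat Rules for Variable Domination Structures: When Continuity Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract** We study necessary conditions for nondominated points of constrained set-valued problems in Asplund spaces. The domination map has a closed graph, and its value $C$ at the reference point is not a linear subspace. Under the usual qualification condition on the objective and the constraint, we obtain a Fermat rule that needs no common direction of the ordering cones and contains no coderivative of the domination map. It holds if this map has the Aubin property and $C$ is sequentially normally compact. It also holds under uniform lower semicontinuity at the reference point, if $C$ has interior points in the whole space or in a closed hyperplane containing it. For structures depending on the decision variable, these are exactly the cones for which continuity always suffices. For any other cone, the rule can fail under every modulus of continuity $\omega$ with $\omega(s)/s\to\infty$ as $s\downarrow0$. For structures depending on the outcome, continuity suffices for exactly one further class: rays in finite-dimensional spaces.

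**Keywords** Variable domination structure · Nondominated point · Fermat rule · Openness · Nonsolid cone

**Mathematics Subject Classification** 49J53 · 49K27 · 90C29

## 1 Introduction

Domination structures, which go back to Yu [15], allow the ordering cone of a vector problem to change from point to point (see [11]). For the minimization of $F:X\rightrightarrows Y$ over $\Omega\subseteq X$, the cone may depend on the decision, through $K:X\rightrightarrows Y$ (type I), or on the outcome, through $Q:Y\rightrightarrows Y$ (type II). Coderivative conditions for such problems were developed in [5, 9, 12].

Durea, Strugariu and Tammer [10] unified the two types. For a nondominated point $(\bar x,\bar y)$ of type I, their Theorem 4.2 provides $y^*\in K(\bar x)^+\setminus\{0\}$ with

$$0\in D^*F(\bar x,\bar y)(y^*)+D^*K(\bar x,0)(y^*)+N(\Omega,\bar x).\tag{1.1}$$

Besides a qualification condition on $F$ and $\Omega$, they assume that:

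- **(H1)** some vector belongs to $K(x)\setminus(-K(x))$ for all feasible $x$ near $\bar x$;
- **(H2)** $K$ is sequentially normally compact at $(\bar x,0)$;
- **(H3)** $D^*K(\bar x,0)(0)=\{0\}$.

Their Theorem 4.6 is the counterpart for type II. Together, (H2) and (H3) force Lipschitz behavior of $K$. A common direction as in (H1) is also used in the later study of approximate solutions [7]. Domination sets that meet only at the origin were considered in [3], for sets and single-valued objectives. We know [3] only through its abstract and make no detailed comparison with it.

Our purpose is to determine what must be required of the domination map in order that

$$0\in D^*F(\bar x,\bar y)(y^*)+N(\Omega,\bar x)\quad\text{for some }y^*\in C^+\setminus\{0\},\tag{1.2}$$

where $C$ is $K(\bar x)$ or $Q(\bar y)$. We keep the Asplund setting, the closed graphs and the qualification condition of [10], and we assume that $C$ is not a subspace. Call $C$ *almost solid* if it has interior points in $Y$ or in a closed hyperplane containing it. We prove the following.

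1. Assumption (H1) can be deleted from both theorems of [10]. The Aubin property of the domination map and the sequential normal compactness of the single cone $C$ already give (1.2).
2. If $C$ is almost solid, all three assumptions (H1)–(H3) can be replaced by uniform lower semicontinuity at one point. For finite-dimensional $Y$, this is ordinary lower semicontinuity.
3. For type I, (1.2) holds for all problems with continuous $K$ and $K(\bar x)=C$ if and only if $C$ is almost solid. For the other cones, no modulus $\omega$ with $\omega(s)/s\to\infty$ can replace the Lipschitz one.
4. For type II, continuity suffices if and only if $C$ is almost solid, or $C$ is a ray and $\dim Y<\infty$.

Section 2 collects the tools, and Section 3 fixes a framework covering both types. Section 4 derives the optimality conditions. It uses the incompatibility between openness and optimality, as in [8, 10], but requires openness only for the problem with the frozen cone $C$. Section 5 constructs the counterexamples and completes the classification. Section 6 records what remains open.

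## 2 Preliminaries

All spaces are real Banach spaces, and products carry the sum norm. We write $B(x,r)$ for open balls, and $\overline B_Y$, $S_Y$ for the closed unit ball and the unit sphere. A *cone* is always nonempty, closed and convex. Its positive polar is $C^+$, and its annihilator is $C^\perp=C^+\cap(-C^+)$.

We follow [13] for generalized differentiation in Asplund spaces, in whose duals bounded sequences have weak\* convergent subsequences. The Fréchet normal cone $\widehat N(S,z)$ consists of the $z^*$ with $z^*(z'-z)\le o(\|z'-z\|)$ for $z'\in S$. The limiting cone $N(S,z)$ consists of the weak\* limits of sequences $z_n^*\in\widehat N(S,z_n)$ with $z_n\to z$ in $S$. We put

$$D^*F(x,y)(y^*):=\{x^*\mid (x^*,-y^*)\in N(\operatorname{Gr}F,(x,y))\}.$$

The mixed coderivative $D_M^*F$ is obtained by requiring norm convergence of the $Y^*$-components.

A set is sequentially normally compact (SNC) at $z$ if every weak\* null sequence of Fréchet normals at points tending to $z$ is norm null. For a cone $C$ at $0$, this means that weak\* null sequences in $C^+$ are norm null. A map is SNC if its graph is. It is partially SNC (PSNC) if the same implication holds for those sequences of normals to its graph whose range components are norm null.

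Let $F_\Omega$ be the map with graph $\operatorname{Gr}F\cap(\Omega\times Y)$. The qualification condition of [10] is

**(QC)** $\Omega$ is SNC at $\bar x$ or $F$ is PSNC at $(\bar x,\bar y)$, and $D_M^*F(\bar x,\bar y)(0)\cap(-N(\Omega,\bar x))=\{0\}$.

Besides the theorems of Ekeland and Kakutani, we use the following facts.

**Lemma 2.1** ([13, Theorem 2.33, Proposition 3.12, Theorem 4.10]) *Let all spaces be Asplund, and all sets and graphs closed.*

*(i) If a Lipschitz function $g$ attains its minimum over $S$ at $z$, then for every $\varepsilon>0$ there are $z_1\in B(z,\varepsilon)$ and $z_2\in S\cap B(z,\varepsilon)$ such that $\widehat\partial g(z_1)+\widehat N(S,z_2)$ contains an element of norm at most $\varepsilon$. Here $\widehat\partial$ is the Fréchet subdifferential.*

*(ii) Under (QC), $D^*F_\Omega(\bar x,\bar y)(y^*)\subseteq D^*F(\bar x,\bar y)(y^*)+N(\Omega,\bar x)$ for all $y^*$.*

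*(iii) A map $G$ has the Aubin property around $(\bar x,\bar y)$ if and only if it is PSNC there and $D_M^*G(\bar x,\bar y)(0)=\{0\}$.*

For cones $C_1,C_2\subseteq Y$, set

$$\operatorname{ex}(C_1,C_2):=\sup\{\operatorname{dist}(c,C_2)\mid c\in C_1\cap\overline B_Y\}.$$

A cone-valued map $P:Z\rightrightarrows Y$ is *uniformly lower semicontinuous* at $\bar z$ if $\operatorname{ex}(P(\bar z),P(z))\to0$ as $z\to\bar z$. If $\dim Y<\infty$, compactness shows that this is just lower semicontinuity at $\bar z$. We call $P$ *continuous* if, at every $\bar z$, both $\operatorname{ex}(P(\bar z),P(z))$ and $\operatorname{ex}(P(z),P(\bar z))$ tend to $0$. Continuous maps have closed graphs.

A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(s)\to0$ as $s\downarrow0$. It is *non-Lipschitz* if $\omega(s)/s\to\infty$ as $s\downarrow0$. The map $P$ *admits* $\omega$ if $\operatorname{ex}(P(z),P(z'))\le\omega(\|z-z'\|)$ for all $z,z'$.

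## 3 A Common Framework

From now on, $\Omega\subseteq X$ is closed and $F:X\rightrightarrows Y$ has a closed graph. We write

$$M:=\operatorname{Gr}F_\Omega,\qquad \bar z=(\bar x,\bar y)\in M,\qquad v(x,y):=\bar y-y.$$

Let $P:X\times Y\rightrightarrows Y$ be cone-valued, and put $C:=P(\bar z)$.

**Definition 3.1** The point $\bar z$ is *locally nondominated* with respect to $P$ if $v(z)\notin P(z)\setminus(-P(z))$ for all $z\in M$ near $\bar z$.

Local nondominated points of types I and II in the sense of [10] satisfy this definition with $P(x,y)=K(x)$ and $P(x,y)=Q(y)$, respectively. The converse holds when $F$ is a continuous function, as it is in all our counterexamples.

**Definition 3.2** We call (1.2) the *Fermat rule*. The *approximate Fermat rule* holds at $\bar z$ if there are $z_n\to\bar z$ in $M$ and $(x_n^*,-y_n^*)\in\widehat N(M,z_n)$ with

$$\|y_n^*\|=1,\qquad\|x_n^*\|\to0,\qquad\operatorname{dist}(y_n^*,C^+)\to0.$$

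For fixed cones, rules of these two kinds are found in [4, 8, 16]. The next elementary observation explains why (1.2) is the natural form of (1.1). An instance for Bishop–Phelps cones appears in [10, Example 4.13], on the basis of [5].

**Lemma 3.3** *Let $Z,Y$ be Banach spaces, and let the cone-valued map $P:Z\rightrightarrows Y$ have the Aubin property around $(\bar z,0)$. Then there is $L>0$ such that*

$$\operatorname{dist}(p,P(z'))\le L\|p\|\,\|z-z'\|\quad\text{for }z,z'\text{ near }\bar z\text{ and }p\in P(z).\tag{3.1}$$

*If the spaces are Asplund and the graph is closed, then every $y^*\in P(\bar z)^+$ satisfies $(0,-y^*)\in\widehat N(\operatorname{Gr}P,(\bar z,0))$ and $D^*P(\bar z,0)(y^*)=\{0\}$.*

*Proof* Apply the Aubin property to the positive multiple of $p\ne0$ having a fixed small norm, and rescale. This gives (3.1).

For $y^*\in P(\bar z)^+$ and $p\in P(z)$, (3.1) yields $-y^*(p)\le L\|y^*\|\|p\|\|z-\bar z\|$. Hence $(0,-y^*)$ is a Fréchet normal.

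Now let $(z^*,-u^*)\in\widehat N(\operatorname{Gr}P,(z,p))$ with $z$ near $\bar z$. Testing it against points $(z',p')$ of the graph with $\|p'-p\|\le2L\|p\|\|z'-z\|$ gives $\|z^*\|\le2L\|p\|\|u^*\|$. Weak\* convergent sequences are bounded, so every limiting normal at $(\bar z,0)$ has first component $0$. □

**Definition 3.4** A cone $C\subseteq Y$ is *almost solid* if there is a closed subspace $H\supseteq C$ of codimension at most one in which $C$ has nonempty interior.

Such a cone is SNC at $0$. Indeed, if $k+r\overline B_H\subseteq C$ with $r>0$, then $r\|y^*|_H\|\le y^*(k)$ for all $y^*\in C^+$, and $H$ has finite codimension.

The following lemma adds a count of dimensions to the description of compactly epi-Lipschitzian convex sets in [6].

**Lemma 3.5** *Let $A\subseteq Y$ consist of $m\ge1$ points. Suppose that $\max_{a\in A}y^*(a)>1$ for all $y^*\in C^+\cap S_{Y^*}$. Then $H:=C-C$ is closed, $\operatorname{codim}H\le m-1$, and $C$ has nonempty interior in $H$.*

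*Proof* If $u$ lies outside the closed convex set $C-\operatorname{conv}A$, separation gives $y^*\in C^+\cap S_{Y^*}$ with $y^*(u)<-\max_Ay^*<-1$. So this set contains $\overline B_Y$.

Fix $a_0\in A$, let $E:=\operatorname{span}(A-a_0)$, and write $E=(E\cap H)\oplus E_1$. Decompose $a_0-a=c_a-c_a'+e_a$ with $c_a,c_a'\in C$ and $e_a\in E_1$. For $\Delta:=\operatorname{conv}\{e_a\mid a\in A\}$ we have

$$a_0+\sum_{a\in A}c_a'+C-\operatorname{conv}A\subseteq C+\Delta.$$

Thus $C+\Delta$ has interior points, and $Y=H\oplus E_1$. The projection onto $E_1$ is bounded on $C+\Delta$, hence continuous. Therefore $H$ is closed. The complementary projection is open onto $H$ and maps $C+\Delta$ onto $C$. □

In particular, if $C$ is not almost solid, then

$$\forall a,b\in Y,\ \forall\eta>0,\ \exists y^*\in C^+\cap S_{Y^*}:\quad y^*(a)\le\eta,\quad y^*(b)\le\eta.\tag{3.2}$$

## 4 Optimality Conditions by Freezing the Cone

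### 4.1 Openness

We consider an openness property that involves $P$ only through $C$.

**(O)** There are $\kappa\ge1$ and $r>0$ such that, for all $z\in M\cap B(\bar z,r)$ and $w\in B(0,r)$, there exist $z'\in M$ and $c\in C$ with
$$v(z')=v(z)+w+c,\qquad\|z'-z\|+\|c\|\le\kappa\|w\|.$$

The next statement is a variant of the openness results in [8].

**Proposition 4.1** *Let $X,Y$ be Asplund. If the approximate Fermat rule fails at $\bar z$, then (O) holds.*

*Proof* There is $\delta\in(0,1)$ such that

$$\|x^*\|+\operatorname{dist}(y^*,C^+)\ge\delta\|y^*\|\tag{4.1}$$

for all Fréchet normals $(x^*,-y^*)$ to $M$ at points of $B(\bar z,\delta)$. Put $\gamma:=\delta/10$, $\kappa:=1/\gamma$ and $r:=\delta/(1+\kappa)$.

Given $z$ and $w$ as in (O), apply Ekeland's principle on $M\times C$, starting at $(z,0)$, to
$$g(z',c):=\|v(z)+w+c-v(z')\|.$$
We obtain $(z',c)$ with $\|z'-z\|+\|c\|\le\kappa\|w\|$ that minimizes $g+\gamma\|\cdot-(z',c)\|$ over $M\times C$. Note that $z'\in B(\bar z,\delta)$.

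Suppose $g(z',c)>0$. At nearby points, the subgradients of the convex function $g$ have the form $(0,u^*,u^*)$ with $\|u^*\|=1$. Lemma 2.1(i) gives such a $u^*$ and a Fréchet normal $(x^*,-y^*,-c^*)$ to $M\times C$ at a point of $B(\bar z,\delta)\times C$, with
$$\max\{\|x^*\|,\|y^*-u^*\|,\|c^*-u^*\|\}\le2\gamma.$$
Since $c^*\in C^+$, (4.1) gives $6\gamma\ge\delta(1-2\gamma)\ge8\gamma$, which is false. Hence $g(z',c)=0$. □

### 4.2 Incompatibility with Nondomination

We work under any one of the following hypotheses.

- **(a)** $P$ has the Aubin property around $(\bar z,0)$.
- **(b)** $C$ is almost solid, and $P$ is uniformly lower semicontinuous at $\bar z$.
- **(c)** $\dim Y<\infty$, $C$ is a ray, and $P(x,y)=Q(y)$ with $Q$ lower semicontinuous at $\bar y$.

**Theorem 4.2** *Let $X,Y$ be Banach spaces. Suppose that $P$ has a closed graph, $C$ is not a subspace, and one of (a)–(c) holds. If (O) holds, then $\bar z$ is not locally nondominated.*

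*Proof* In all three cases, $P$ is uniformly lower semicontinuous at $\bar z$. Choose a unit vector $k\in C\setminus(-C)$. In case (b), take $k$ interior to $C$ in $H$; such a vector is not in $-C$, because otherwise $C=H$. As the graph is closed, there is $\theta\in(0,1/3]$ with

$$\operatorname{dist}(-k,P(z))\ge3\theta\quad\text{for }z\text{ near }\bar z.\tag{4.2}$$

For every small $t>0$, we shall find $z\in M$ and $c\in C$ with

$$\|z-\bar z\|\le4\kappa t,\qquad v(z)\in P(z),\qquad\|v(z)-tk-c\|\le\theta t.\tag{4.3}$$

This suffices. Indeed, $\|c\|\le(4\kappa+2)t$, so $\operatorname{dist}(c,P(z))\le\theta t$ for small $t$. If $-v(z)\in P(z)$, the identity
$$-tk=-v(z)+c+(v(z)-tk-c)$$
gives $\operatorname{dist}(-tk,P(z))\le2\theta t$, contrary to (4.2). Hence $v(z)\in P(z)\setminus(-P(z))$.

In what follows, $4\kappa t<r$.

*Case (a).* We use a Lyusternik–Graves iteration, as in coincidence theorems [1]. Let $\lambda:=\theta/2$. Take $t$ so small that (3.1) holds on $B(\bar z,4\kappa t)$ and $3L\kappa^2t<\lambda$.

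Starting from $z_0:=\bar z$ and $p_0:=tk$, we construct $z_n\in M$ and $p_n\in P(z_n)$ such that, with $w_n:=p_n-v(z_n)$,
$$\|w_n\|\le\lambda^nt,\qquad\|z_n-\bar z\|\le\kappa t\sum_{0\le j<n}\lambda^j\le2\kappa t.$$
These bounds imply $\|p_n\|\le3\kappa t$. Property (O) gives $z_{n+1}\in M$ and $c_n\in C$ with
$$v(z_{n+1})=p_n+c_n,\qquad\|z_{n+1}-z_n\|+\|c_n\|\le\kappa\lambda^nt.$$
The distance to a cone is subadditive, so (3.1) yields
$$\begin{aligned}\operatorname{dist}(v(z_{n+1}),P(z_{n+1}))&\le L\|p_n\|\|z_{n+1}-z_n\|+L\|c_n\|\|z_{n+1}-\bar z\|\\&\le3L\kappa^2\lambda^nt^2<\lambda^{n+1}t.\end{aligned}$$
This allows us to choose $p_{n+1}$.

The sequence $(z_n)$ converges to some $z\in M$, and $v(z)=\lim p_n\in P(z)$. Moreover,
$$v(z)=tk+\sum_{n\ge0}c_n+\sum_{n\ge1}w_n,\qquad\sum_{n\ge1}\|w_n\|\le\theta t.$$
This proves (4.3).

*Case (b).* If $H=Y$, put $\ell:=0$ and $e:=0$. Otherwise write $H=\ker\ell$ with $\|\ell\|=1$, and choose $e$ with $\ell(e)=1$ and $\|e\|\le2$. The projection $\pi y:=y-\ell(y)e$ onto $H$ has norm at most $3$. Fix $r_0\in(0,1]$ with $k+r_0\overline B_H\subseteq C$. Put $\sigma:=\theta t/2$ and
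$$S:=\{z\in M\mid\|z-\bar z\|\le4\kappa t,\ \pi v(z)\in tk+C\},$$
$$I(z):=\{s\in[-\sigma,\sigma]\mid\pi v(z)+se\in P(z)\}.$$

We first show that, for small $t$, the interval $I(z)$ is nonempty for all $z\in S$. Let $u:=\pi v(z)$, and consider the closed convex set
$$G:=\{h\in H\mid h+se\in P(z)\text{ for some }s\in[-\sigma,\sigma]\}.$$
Every $h\in u+r_0t\overline B_H$ lies in $C$ and has norm at most $13\kappa t$. For small $t$, uniformly in $z$ and $h$, there is therefore $p\in P(z)$ with $\|p-h\|\le\min\{\sigma,r_0t/4\}$. Then $\pi p\in G$ and $\|\pi p-h\|\le3r_0t/4$. Thus
$$u+r_0t\overline B_H\subseteq G+\tfrac34r_0t\overline B_H.$$
Comparing support functions (Rådström's cancellation argument) gives $u\in G$. So $I(z)\neq\emptyset$.

Apply (O) at $\bar z$ with $w=tk-\sigma e$. We obtain $z_0\in S$ with $\|z_0-\bar z\|\le2\kappa t$. If $H=Y$, then $z_0$ satisfies (4.3).

Suppose $H\ne Y$, and put $f:=\ell\circ v$, so that $f(z_0)=-\sigma$. The sets
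$$S_-:=\{z\in S\mid f(z)\le\max I(z)\},\qquad S_+:=\{z\in S\mid f(z)\ge\min I(z)\}$$
cover $S$. They are closed, since $I$ has a closed graph and takes values in $[-\sigma,\sigma]$. Also $z_0\in S_-$, and $f\le\sigma$ on $S_-$. Ekeland's principle for $-f$ gives $z_1\in S_-$ with $\|z_1-z_0\|\le6\kappa\sigma\le\kappa t$ and

$$f(z)\le f(z_1)+\frac{\|z-z_1\|}{3\kappa}\quad\text{for all }z\in S_-.\tag{4.4}$$

We have $\|z_1-\bar z\|\le3\kappa t$. For small $\tau>0$, property (O) at $z_1$ with $w=\tau e$ therefore gives $z_\tau\in S$ with
$$f(z_\tau)=f(z_1)+\tau,\qquad\|z_\tau-z_1\|\le2\kappa\tau.$$
By (4.4), $z_\tau\notin S_-$, so $z_\tau\in S_+$. Letting $\tau\downarrow0$ shows that $z_1\in S_+$.

Hence $f(z_1)\in I(z_1)$. This means that $v(z_1)\in P(z_1)$ and $\|v(z_1)-\pi v(z_1)\|\le2\sigma=\theta t$, which gives (4.3).

*Case (c).* Here $C=\mathbb R_+k$. Let $G:=(\theta t/\kappa)\overline B_Y$. The map
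$$G\ni b\mapsto G\cap\big(Q(\bar y-tk-b)-tk\big)$$
has a closed graph and convex values. By lower semicontinuity, its values are nonempty for small $t$. Kakutani's theorem gives $b\in G$ with $tk+b\in Q(\bar y-tk-b)$. It remains to find $z\in M$ near $\bar z$ with $v(z)=tk+b$.

Property (O) at $\bar z$ with $w=b$ gives $z_0\in M$ with $\|z_0-\bar z\|\le t$ and $tk+b-v(z_0)=a_0k$, where $a_0\in[0,t]$. Given $z_n$ with $tk+b-v(z_n)=a_nk$, apply (O) with $w=a_nk/(1+\kappa)$. We obtain $z_{n+1}$ and $a_{n+1}$ with
$$0\le a_{n+1}\le\frac{\kappa}{1+\kappa}a_n,\qquad\|z_{n+1}-z_n\|\le\kappa(a_n-a_{n+1}).$$
The iterates stay within $2\kappa t$ of $\bar z$ and converge to the required $z$. So (4.3) holds with $c=0$. □

### 4.3 The Fermat Rule

**Theorem 4.3** *Let $X,Y$ be Asplund spaces, let $\Omega$ be closed, and let $F$ and the cone-valued map $P$ have closed graphs. Suppose that $\bar z$ is locally nondominated, $C=P(\bar z)$ is not a subspace, and one of (a)–(c) holds. Then the approximate Fermat rule holds at $\bar z$.*

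*Assume in addition (QC), and that $C$ is SNC at $0$ or $F_\Omega^{-1}$ is PSNC at $(\bar y,\bar x)$. Then there is $y^*\in C^+\setminus\{0\}$ such that*
$$0\in D^*F(\bar x,\bar y)(y^*)+N(\Omega,\bar x).$$
*In cases (b) and (c), the SNC property of $C$ is automatic.*

*Proof* The first assertion follows from Proposition 4.1 and Theorem 4.2.

Take sequences as in Definition 3.2, and $c_n^*\in C^+$ with $\|c_n^*-y_n^*\|\to0$. Along a subsequence, $y_n^*$ converges weak\* to some $y^*\in C^+$, and $0\in D^*F_\Omega(\bar x,\bar y)(y^*)$. If $y^*=0$, either compactness assumption gives $\|y_n^*\|\to0$, a contradiction. Lemma 2.1(ii) completes the proof. □

**Remark 4.4** Theorem 4.3 contains [10, Theorems 4.2 and 4.6]. Indeed, (H1) implies that $C$ is not a subspace. By Lemma 2.1(iii), (H2) and (H3) imply (a). Lemma 3.3 and (H2) then show that $C$ is SNC and that (1.1) coincides with (1.2). The same reasoning applies to $Q$. Our theorem also removes the common direction and the bound $\operatorname{lip}Q(\bar y,0)<1$ from [10, Corollary 6.7].

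Subspaces have to be excluded: with respect to a constant subspace, every feasible point is nondominated.

**Example 4.5** Let $\Omega=X=\mathbb R$, $Y=\mathbb R^2$ and $K(x):=\mathbb R_+(1,\sqrt{|x|})$. On no neighborhood of $0$ do these cones share a nonzero vector, and (3.1) fails. Nevertheless, (b) holds. Hence, for every closed-graph $F$, each local nondominated point $(0,\bar y)$ satisfies $0\in D^*F(0,\bar y)(y^*)$ for some $y^*\ne0$ with $y_1^*\ge0$.

## 5 The Cones for Which Continuity Suffices

Throughout this section, $Y$ is Asplund and $C\subseteq Y$ is a cone that is not a subspace. We say that a class of domination maps *guarantees the Fermat rule at $C$* if (1.2) holds at every local nondominated point of every problem in which:

- $X$ is Asplund, $\Omega$ and $\operatorname{Gr}F$ are closed, and (QC) holds;
- the domination map belongs to the class and takes the value $C$ at the reference point.

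**Theorem 5.1** *Let $\omega$ be any non-Lipschitz modulus.*

*(I) The following are equivalent:*

1. *the continuous maps $K$ guarantee the Fermat rule at $C$;*
2. *the maps $K$ admitting $\omega$ guarantee the Fermat rule at $C$;*
3. *$C$ is almost solid.*

*(II) The continuous maps $Q$ guarantee the Fermat rule at $C$ if and only if $C$ is almost solid, or $C$ is a ray and $\dim Y<\infty$. If $\dim Y<\infty$, the same equivalence holds for the maps $Q$ admitting $\omega$.*

*In all the negative cases there is a counterexample with a continuous linear objective, for which the approximate Fermat rule fails as well.*

Sufficiency is contained in Theorem 4.3. The constructions that prove necessity are in the spirit of the classical examples of continuous nonconvex-valued maps without continuous selections (see [2, Chapter 1]).

### 5.1 Common Ingredients

We take $X=Y\times W$, where $W$ is $Y$ or $\{0\}$, and write $x=(v,p)$. The objective is $F(v,p):=\{-v\}$, and $(\bar x,\bar y)=(0,0)$. Then (QC) holds for every closed $\Omega\ni0$.

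**Lemma 5.2** *Suppose that there are $c_1,c_2\in C$, $\delta>0$ and a function $\varepsilon$ with $\varepsilon(x)\to0=\varepsilon(0)$ as $x\to0$, such that*
$$\min\{v^*(c_1),v^*(c_2)\}+\delta\|v^*\|\le\varepsilon(x)\|x^*\|\tag{5.1}$$
*for all $x\in\Omega$ near $0$ and all $x^*=(v^*,p^*)\in\widehat N(\Omega,x)$. Then both Fermat rules fail.*

*Proof* Rule (1.2) says that $(y^*,0)\in N(\Omega,0)$ for some nonzero $y^*\in C^+$. Passing to weak\* limits in (5.1) gives $\delta\|y^*\|\le0$, which is impossible.

The approximate rule would give bounded normals $x_n^*+(y_n^*,0)\in\widehat N(\Omega,x_n)$ with $x_n\to0$. Their first components satisfy $\|v_n^*\|\to1$ and $\operatorname{dist}(v_n^*,C^+)\to0$, again contradicting (5.1). □

Choose a unit vector $k\in C$ and $\ell\in S_{Y^*}$ with $\ell(k)=1$. The cone
$$D:=\{v\in Y\mid\|v\|\le2\ell(v)\}$$
contains $k+\frac13\overline B_Y$. For $q:X\to\frac12\overline B_Y$, define
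$$K_q(x):=\{c+\ell(c)q(x)\mid c\in C\}.$$
This is the image of $C$ under an automorphism of $Y$ whose inverse has norm at most $2$. Thus $K_q(x)$ is a cone, pointed if $C$ is, and

$$\operatorname{ex}(K_q(x),K_q(x'))\le2\|q(x)-q(x')\|.\tag{5.2}$$

For $x=(v,p)$, we write $t=\ell(v)$.

**Lemma 5.3** *Let $\omega$ be a non-Lipschitz modulus. There is a nondecreasing $1$-Lipschitz function $\rho:\mathbb R\to[0,\infty)$, positive exactly on $(0,\infty)$, with the following property.*

*Let $h:X\to Y$ be $3$-Lipschitz with $\|h(x)\|\le\rho(t)$. Put $q(x):=h(x)/t^2$ for $t>0$, and $q(x):=0$ otherwise. Then $\|q\|\le1/2$, $K_q(0)=C$, and $K_q$ admits $\omega$. Moreover, if $t>0$ and $v\in K_q(x)$, then*
$$y^*(v)\ge\frac{2}{3t}\,y^*(h(x))\quad\text{for all }y^*\in C^+\text{ with }y^*(h(x))\ge0.\tag{5.3}$$

*Proof* For $t>0$, let
$$a(t):=\sup\{a\in(0,t/2]\mid\omega(s)\ge22s/t^2\text{ for all }s\in(0,a)\},$$
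$$m(t):=\min\{1/2,\ \omega(a(t))/4\}.$$
Both functions are positive and nondecreasing. Set $\rho(t):=\int_0^t\min\{1,\xi m(\xi)\}\,d\xi$ for $t>0$, and $\rho(t):=0$ otherwise. For $t>0$ we have $\rho(t)\le\min\{t,t^2m(t)\}$, so $\|q(x)\|\le m(t)$.

Take $x,x'$ at distance $s$, with $t'\le t$ and $t>0$. If $s\ge a(t)$, then $2\|q(x)-q(x')\|\le4m(t)\le\omega(s)$. If $s<a(t)$, then $t'\ge t/2$, and
$$\|q(x)-q(x')\|\le\frac{3s}{t^2}+t'\cdot\frac{2s}{t'^3}\le\frac{11s}{t^2}\le\frac{\omega(s)}2.$$
By (5.2), $K_q$ admits $\omega$.

Finally, let $v=c+\ell(c)q(x)$ with $c\in C$ and $t>0$. Then $t=\ell(c)(1+\ell(q(x)))$, so $\ell(c)\ge2t/3$. Applying $y^*$ gives (5.3). □

The map $t\mapsto t+\rho(t)$ is an increasing homeomorphism of $(0,\infty)$ without fixed points. Hence
$$t_0:=1,\qquad t_{n+1}=t_n+\rho(t_n)\quad(n\in\mathbb Z)$$
defines intervals $[t_n,t_{n+1})$ that partition $(0,\infty)$. On $[t_n,t_{n+1}]$ we have $\rho(t_n)\le\rho(t)\le2\rho(t_n)$, and we put $s_n(t):=(t-t_n)/\rho(t_n)\in[0,1]$.

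A pair $(y^*,e)\in(C^+\cap S_{Y^*})\times\overline B_Y$ is called *admissible* if $y^*(e)\ge1/2$. Every $y^*\in C^+\cap S_{Y^*}$ belongs to an admissible pair.

### 5.2 Nondominated Points of Type I

In the next construction, each feasible point with small $t>0$ carries a functional that certifies $v\notin K(x)$. As $t$ grows, this functional is replaced by a new one before it ceases to work.

**Proposition 5.4** *Suppose that $C$ is not almost solid, and let $\omega$ be a non-Lipschitz modulus. For $X=Y\times Y$, there are a closed set $\Omega$ and a map $K$ admitting $\omega$, with $K(0)=C$, such that $(0,0)$ is a local nondominated point of type I and both Fermat rules fail.*

*Proof* Let $h(v,p)$ be the radial retraction of $p$ onto $\rho(t)\overline B_Y$. This retraction is $2$-Lipschitz in the point and $1$-Lipschitz in the radius. So Lemma 5.3 applies, and we take $K:=K_q$.

Let $\Omega_0$ consist of all $(v,p)$ such that $v\in D$, $t\in[t_n,t_{n+1})$ for some $n<0$, and there are admissible pairs $(u^*,e)$ and $(w^*,f)$ with

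$$w^*(e)\ge-\tfrac1{16},\qquad p=\sqrt t\,\rho(t)\big((1-s_n(t))e+s_n(t)f\big),\tag{5.4}$$

$$u^*(v)\le2(t-t_{n-2}),\qquad w^*(v)\le2(t-t_{n-1}).\tag{5.5}$$

Set $\Omega:=\operatorname{cl}\Omega_0$. By two applications of (3.2), $\Omega_0$ contains a point with $v=t_nk$ for every $n<0$. Hence $0\in\Omega$. Note that $h(v,p)=p$ on $\Omega$.

*Nondomination.* Take a point of $\Omega_0$ and write $s=s_n(t)$. If $s\le1/4$, then $u^*((1-s)e+sf)\ge1/8$. If $s\ge1/4$, then $w^*((1-s)e+sf)\ge1/16$. In view of (5.5), some $y^*\in C^+\cap\overline B_{Y^*}$ satisfies
$$y^*(p)\ge\sqrt t\,\rho(t)/16,\qquad y^*(v)\le6\rho(t).$$
By weak\* compactness, the same is true at every point of $\Omega$. So (5.3) excludes $v\in K(x)$ when $0<t<144^{-2}$. If $t=0$, then $v=0$ because $v\in D$. Thus $(0,0)$ is locally nondominated.

*Normals to $\Omega$.* Let $(v,p)\in\Omega_0$ and $d\in D$, with $\ell(v+d)<1$. Move $v$ along the segment towards $v+d$, keeping the admissible pairs fixed and letting $p$ follow (5.4). The inequalities (5.5) persist because $\|d\|\le2\ell(d)$.

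When $t$ reaches $t_{n+1}$, take $(w^*,f)$ as the new first pair. By (3.2), we can choose a new second pair $(\tilde w^*,\tilde f)$ such that, at the current point $v$,
$$\tilde w^*(f)\ge-\tfrac1{16},\qquad\tilde w^*(v)\le2(t_{n+1}-t_n).$$
Then (5.4) and (5.5) hold with index $n+1$ and the same $p$. Only finitely many replacements occur, so the whole path lies in $\Omega_0$. Along it, almost everywhere,
$$\Big\|\frac{dp}{dt}\Big\|\le\frac{\rho(t)}{2\sqrt t}+\sqrt t+\frac{2\sqrt t\,\rho(t)}{\rho(t_n)}\le6\sqrt t.$$
Consequently,
$$\operatorname{dist}((v+d,p),\Omega)\le6\sqrt{\ell(v+d)}\;\ell(d).$$
By continuity, this also holds for $(v,p)\in\Omega$ whenever $\ell(v+d)<1$.

Let $x\in\Omega$ with $t<1$, and let $x^*=(v^*,p^*)\in\widehat N(\Omega,x)$. Replacing $d$ by $\xi d$ and letting $\xi\downarrow0$ gives $v^*(d)\le6\sqrt t\,\ell(d)\|x^*\|$ for all $d\in D$. Taking the supremum over $d\in k+\frac13\overline B_Y$, we obtain
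$$v^*(k)+\tfrac13\|v^*\|\le8\sqrt t\,\|x^*\|.$$
Lemma 5.2 applies. □

### 5.3 Nondominated Points of Type II

Now $X=Y$, and we put $Q(y):=K_q(-y)$. The cone attached to the outcome $-v$ is then $K_q(v)$. The auxiliary variable $p$ is no longer available, and in the first construction a second direction of $C$ takes over its role.

**Proposition 5.5** *Suppose that $\dim\operatorname{span}C\ge2$ and $\dim C^\perp\ge2$, and let $\omega$ be a non-Lipschitz modulus. There are a closed set $\Omega\subseteq Y$ and a map $Q$ admitting $\omega$, with $Q(0)=C$, such that $(0,0)$ is a local nondominated point of type II and both Fermat rules fail.*

*Proof* Take for $k$ the normalized sum of two linearly independent vectors of $C$. In their span, choose $b\ne0$ with $\ell(b)=0$, $\|b\|\le1/6$ and $k\pm b\in C$. Choose $\varphi\in Y^*$ with $\varphi(k)=0$ and $\varphi(b)=2$. Define
$$h_1(v):=\max\{-\rho(t),\min\{\varphi(v),\rho(t)\}\},$$
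$$h_2(v):=\rho(t)\sin(2\pi s_n(t))\quad\text{for }t\in[t_n,t_{n+1}],$$
with $h_2(v):=0$ for $t\le0$. Both functions are Lipschitz and bounded in absolute value by $\rho(t)$.

Choose $u_1^*,u_2^*\in C^\perp$ and $e_1,e_2\in Y$ with $u_i^*(e_j)=\delta_{ij}$. After rescaling, the $e_j$ are so small that $h:=h_1e_1+h_2e_2$ satisfies the hypotheses of Lemma 5.3. This defines $q$ and $Q$. Put $\Lambda:=\max_i\|u_i^*\|$.

Let $J_1:=[\frac1{12},\frac5{12}]$ and $J_{-1}:=[\frac7{12},\frac{11}{12}]$, so that $\gamma\sin(2\pi s)\ge1/2$ on $J_\gamma$. For signs $\alpha,\beta,\gamma\in\{-1,1\}$, let $\chi_{\alpha\beta\gamma}$ be the continuous function on $[0,1]$ that equals $\alpha$ to the left of $J_\gamma$, equals $\beta$ to its right, and is affine on $J_\gamma$. It is $6$-Lipschitz.

Let $\Omega_0$ consist of all $v\in D$ such that $t\in[t_n,t_{n+1})$ for some $n$ and, for some signs,

$$\varphi(v)=\tfrac1{13}\rho(t)\chi_{\alpha\beta\gamma}(s_n(t)),\tag{5.6}$$

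$$\alpha u_1^*(v)\le2\Lambda(t-t_{n-1}),\qquad\max\{\beta u_1^*(v),\gamma u_2^*(v)\}\le2\Lambda(t-t_n).\tag{5.7}$$

The right-hand side of (5.6) is $1$-Lipschitz in $t$. Set $\Omega:=\operatorname{cl}\Omega_0$. The points $t_nk+\rho(t_n)b/26$ belong to $\Omega_0$, so $0\in\Omega$.

*Nondomination.* For $v\in\Omega_0$, let $y^*$ be $\alpha u_1^*$, $\gamma u_2^*$ or $\beta u_1^*$, according as $s_n(t)$ lies to the left of $J_\gamma$, in $J_\gamma$, or to its right. Then $y^*\in C^+$ and
$$y^*(h(v))\ge\rho(t)/13,\qquad y^*(v)\le4\Lambda\rho(t).$$
Only four functionals occur, so such a $y^*$ exists at every point of $\Omega$. By (5.3), $v\notin K_q(v)$ when $0<t<1/(78\Lambda)$. Since $t=0$ forces $v=0$, the point $(0,0)$ is locally nondominated.

*Normals to $\Omega$.* Fix $\delta\in(0,1/6]$ with $\delta(1+\|\varphi\|)\le1$. Given $v\in\Omega_0$ and $\|w\|\le\delta$, consider
$$v_\xi:=v+\xi(k+w)+g(\xi)b,\qquad\xi\ge0,$$
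where $g(\xi)$ is determined by requiring (5.6) for $v_\xi$. Then $g(0)=0$, and $g$ is Lipschitz with constant at most $(1+\delta+\delta\|\varphi\|)/2\le1$. The increments of $v_\xi$ therefore lie in $D$, and (5.7) persists.

When $\ell(v_\xi)$ reaches $t_{n+1}$, take the old $\beta$ as the new $\alpha$. Choose the new $\beta,\gamma$ so that $\beta u_1^*(v_\xi)\le0$ and $\gamma u_2^*(v_\xi)\le0$. Then (5.6) and (5.7) hold with index $n+1$, and the path continues in $\Omega_0$.

Thus for every $\xi>0$ there is $a\in[-1,1]$ with $v+\xi(k+w+ab)\in\Omega_0$. By compactness of $[-1,1]$, the set $\Omega$ has the same property. Letting $\xi\downarrow0$, we see that for every Fréchet normal $v^*$ to $\Omega$ and every $\|w\|\le\delta$, some $a\in[-1,1]$ satisfies $v^*(k+w+ab)\le0$. Hence
$$\min\{v^*(k+b),v^*(k-b)\}+\delta\|v^*\|\le0,$$
and Lemma 5.2 applies. □

The remaining cones occur only in infinite dimensions. For them we push the identity off $C$, an idea from the theory of negligible sets (see [14]).

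**Proposition 5.6** *Suppose that for every finite set $A\subseteq Y$ and every $\eta>0$, some $y^*\in C^+\cap S_{Y^*}$ satisfies $y^*\le\eta$ on $A$. Then there is a continuous map $Q$ with $Q(0)=C$ such that, for $\Omega=D$, the point $(0,0)$ is nondominated of type II and both Fermat rules fail.*

*Proof* On $U:=\{v\mid\ell(v)>0\}$, put $\varepsilon(v):=\min\{t,t^2\}/6$. Choose a locally finite continuous partition of unity $(\zeta_i)$ on $U$, points $v_i$ and numbers $\varepsilon_i>0$ such that
$$\zeta_i(v)>0\ \Longrightarrow\ \|v-v_i\|\le\varepsilon(v)\ \text{ and }\ \varepsilon_i\le\varepsilon(v).$$
For each nonempty finite set $\sigma$ of indices, define
$$\lambda_\sigma:=|\sigma|\max\Big\{0,\ \min_{i\in\sigma}\zeta_i-\sup_{i\notin\sigma}\zeta_i\Big\},$$
where an empty supremum is $0$. These are the coordinates of the barycentric subdivision. They form a locally finite continuous partition of unity, and at each $v$ the sets with $\lambda_\sigma(v)>0$ form a chain under inclusion.

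Pick $i(\sigma)\in\sigma$, and put $b_\sigma:=v_{i(\sigma)}$ and $\eta_\sigma:=20^{-|\sigma|-1}$. By induction on $|\sigma|$, choose admissible pairs $(y_\sigma^*,e_\sigma)$ such that, for nonempty $\tau$,
$$y_\sigma^*(b_\tau)\le\eta_\sigma\varepsilon_{i(\sigma)}\quad(\tau\subseteq\sigma),\qquad y_\sigma^*(e_\tau)\ge-\eta_\sigma\quad(\tau\subsetneq\sigma).$$
The map
$$g(v):=\sum_\sigma\lambda_\sigma(v)\big(b_\sigma-\varepsilon(v)e_\sigma\big)$$
is continuous on $U$, and $\|g(v)-v\|\le2\varepsilon(v)$.

We claim that $g(v)\notin C$. Fix $v$, and choose $\sigma$ maximizing $20^{|\sigma|}\lambda_\sigma(v)$. A chain contains at most one set of each cardinality. Summing geometric series therefore gives, at $v$,
$$\lambda_\sigma\ge20\eta_\sigma,\qquad\sum_{\tau\supsetneq\sigma}\lambda_\tau\le\lambda_\sigma/19.$$
For $\tau$ in the chain, the number $y_\sigma^*(b_\tau-\varepsilon(v)e_\tau)/\varepsilon(v)$ is at most:

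- $2\eta_\sigma$ if $\tau\subsetneq\sigma$;
- $\eta_\sigma-1/2$ if $\tau=\sigma$;
- $\eta_\sigma+3$ if $\tau\supsetneq\sigma$, because $\|b_\tau-b_\sigma\|\le2\varepsilon(v)$.

Therefore
$$\frac{y_\sigma^*(g(v))}{\varepsilon(v)}\le\lambda_\sigma\Big(\frac1{10}-\frac12+\frac3{19}\Big)<0,$$
which proves the claim.

Put $q(v):=(v-g(v))/\ell(g(v))$ on $U$, and $q:=0$ elsewhere. Since $\ell(g(v))\ge2t/3$, we have $\|q(v)\|\le\min\{1,t\}/2$ on $U$. So $q$ is continuous on $Y$, and $Q$ is continuous by (5.2).

For $v\in U$ we have $v=g(v)+\ell(g(v))q(v)$ with $g(v)\notin C$. The automorphism defining $K_q(v)$ is injective, so $v\notin K_q(v)$. As $D\setminus\{0\}\subseteq U$, the point $(0,0)$ is nondominated.

Finally, every Fréchet normal $v^*$ to $D$ is nonpositive on $D$. Hence $v^*(k)+\frac13\|v^*\|\le0$, and Lemma 5.2 applies. □

*Proof of Theorem 5.1* In (I), the implication 3⇒1 follows from Theorem 4.3, 1⇒2 is immediate, and 2⇒3 follows from Proposition 5.4.

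In (II), sufficiency follows from Theorem 4.3. Suppose that $C$ is neither almost solid nor a ray in a finite-dimensional space. If the hypothesis of Proposition 5.6 holds, that proposition gives a counterexample.

Otherwise, Lemma 3.5 shows that $C$ has interior points in the closed finite-codimensional subspace $H=C-C$. Since $C$ is not almost solid, $\operatorname{codim}H\ge2$. Also $\dim H\ge2$, for otherwise $C$ would be a ray and $Y$ would be finite-dimensional. Thus Proposition 5.5 applies.

If $\dim Y<\infty$, the cone $C$ always has interior points in its span. We are then in the latter situation, and the modulus can be prescribed. □

Counting dimensions gives the following consequence.

**Corollary 5.7** *Let $Y=\mathbb R^m$. Continuous domination maps guarantee the Fermat rule at every cone that is not a subspace exactly when $m\le2$ for type I, and exactly when $m\le3$ for type II.*

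**Remark 5.8** A common direction does not restore (1.2) for continuous structures. In Proposition 5.5, take $Y=\mathbb R^4$ with the maximum norm, $C=\mathbb R_+^2\times\{(0,0)\}$, $k=(1,1,0,0)$ and $\ell(y)=y_2$. Then $(1,0,0,0)\in Q(y)\setminus(-Q(y))$ for all $y$, and the rule still fails.

**Remark 5.9** The difference between the two types is consistent with the reductions in [10]. Passing from type I to type II replaces $C$ by $X\times C$. This preserves almost solidity, but not the property of being a ray.

## 6 Conclusions

In the main theorems of [10], the common direction can be replaced by the requirement that the reference cone is not a subspace. The Lipschitz behavior implicit in their other hypotheses can be relaxed to continuity, with conclusion (1.2), exactly for the cones listed in Theorem 5.1.

Two questions are not settled here. Proposition 5.6 gives a continuous structure of type II, but does not prescribe its modulus. Also, our counterexamples concern (1.2) and its approximate form. Without the Aubin property, the term $D^*K(\bar x,0)(y^*)$ need not vanish, and we do not claim that (1.1) fails in those examples.
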